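\documentclass[peerreview,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fmax}{f_{\max}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\title{The Largest Number of Facets of a Cell in a Gaussian Spherical Tessellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cells into which $M$ Gaussian hyperplanes divide the unit sphere of $\R^d$ have about $2d$ facets on average. We determine the largest number of facets of any cell, including the leading constant, whenever $M/d\to\infty$ and with no restriction on $d\ge3$. With $L=\log(M/d)$, this number is asymptotic to $M\erf(\sqrt\pi F/2M)$, where $F=(d-1)L/\lambda$ and $\lambda=-\log(1-\sqrt{1-L^{-2/(d-2)}})$. In high dimensions $F\sim d^{3/2}L/\sqrt{2\log L}$. We also count the cells that attain a given fraction of the maximum. Finally, we solve the random version of McMullen's problem: a cell bounded by all $M$ hyperplanes exists up to a sharp threshold at $M=\frac{\sqrt\pi}{4}d^{3/2}\sqrt{\log d/\log\log d}$. The same proof gives the largest neighborliness obtainable by changing the signs of the normal vectors.
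\end{abstract}

\section{Introduction}
\noindent
Let $g^{(1)},\dots,g^{(M)}$ be independent standard Gaussian vectors in $\R^d$. The hyperplanes orthogonal to them divide $S^{d-1}$ into closed spherical polytopes, called cells. By Schl\"afli's formula \cite{SW}, there are almost surely
\[
2\sum_{i=0}^{d-1}\binom{M-1}{i}
\]
cells, which is $(M/d)^{(1+o(1))(d-1)}$ when $M/d$ is large. Cover and Efron \cite{CE} computed the average number of facets of a cell. It is asymptotic to $2(d-1)$ when $M/d\to\infty$.

Starting from this average, Lybrand, Ma and Saab \cite{LMS} asked how many hyperplanes delimit a cell, and sought an answer valid for all cells at once. They treated an approximate form of the question: for every $x$, some $O(d\log d\log M)$ of the hyperplanes confine $x$ to a region of nearly optimal radius. This does not bound the number of facets, because the region may be strictly larger than the cell.

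We answer the exact question. Let $\fmax$ be the largest number of facets of a cell, and put $L=\log(M/d)$. Theorem \ref{thm:main} gives one asymptotic formula for $\fmax$ that holds whenever $M/d\to\infty$. Writing $a\ll b$ for $a/b\to0$, it contains the three regimes
\begin{equation}\label{eq:regimes}
\fmax\sim
\begin{cases}
M, & M\ll d^{3/2}\log d/\sqrt{\log\log d},\\[1mm]
\dfrac{d^{3/2}L}{\sqrt{2\log L}}, & M\gg d^{3/2}\log d/\sqrt{\log\log d}\ \text{ and }\ \log\log M\ll d,\\[3mm]
\dfrac{(d-1)(d-2)\log M}{2\log\log M}, & \log\log M\gg d,
\end{cases}
\end{equation}
together with both transitions between them. In particular, no bound of the form $d\,\mathrm{polylog}(M)$ holds for all cells. We then find the values of $M$ for which some cell has every hyperplane as a facet.

\section{Background and connections}
\noindent
Earlier estimates concern a single cell. As $M\to\infty$ with $d$ fixed, the rescaled cell containing a given point converges to the zero cell of a Poisson hyperplane tessellation \cite{KMTT}. Kabluchko \cite{Kab} proved that the expected number of facets of the zero cell is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$. Bodini \cite{Bod} recently used this to analyze active ranking. For the typical cell of an isotropic Poisson tessellation of $\R^m$, Bonnet, Calka and Reitzner \cite{BCR} showed that the probability of having $n$ facets is $\exp(-\frac{2}{m-1}n\log n+O(n))$. Their estimate predicts the last line of \eqref{eq:regimes} for fixed $d$. Its constants depend on the dimension, so it does not apply when $d$ grows, which is our main concern.

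In binary classification, a cell is the set of linear separators consistent with a labeling of $g^{(1)},\dots,g^{(M)}$, and its facets are the examples needed to determine that set. Thus $\fmax$ is the teaching dimension \cite{GK} of homogeneous halfspaces on a Gaussian sample. It is also the worst case, over all targets, of the version space compression set size of \cite{WHE}. For a fixed target, \cite{WHE} and \cite{Han} bound this size by $d^{3/2}$ up to logarithmic factors. For all targets at once, the best bound we know of is $O(d^{3/2}L)$, which one gets by counting the hyperplanes that pass within a cell diameter of a point. Theorem \ref{thm:main} shows that this is not the right order.

There is also a dual description. If $x$ is an interior point of a cell, the facets of the cell correspond to the vertices of the polytope $\conv\{g^{(i)}/\ip{g^{(i)}}{x}\}$. So $\fmax$ is the largest number of vertices that a projective transformation can produce from $M$ uniformly random points of projective $(d-1)$-space. McMullen asked how many points in general position can always be put in convex position in this way. The worst-case answer lies between about $2d$ and $5d/2$ \cite{Lar,RA}; see \cite{GMR} for the versions concerning vertex numbers and neighborliness. Threshold phenomena are known for a single random cone \cite{DT,GKT}. We know of no previous threshold for the best cell of a random arrangement.

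Our proofs use several existing ideas: the sampling lemma of randomized linear programming \cite{Cla,GW}, rotation averaging for mean width (compare \cite{Sch}), the second moment method for symmetric constraints (compare \cite{APZ}), and Gordon's inequality \cite{Gor}. The main new step is Lemma \ref{lem:tail}. It combines the first two ideas into a tail bound for the number of facets whose rate is sharp in every dimension.

\section{Notation}
\noindent
Throughout, $d\ge3$, $m=d-1$ and $L=\log(M/d)$. Unless stated otherwise, asymptotic statements refer to an arbitrary sequence of pairs $(d,M)$ with $M/d\to\infty$. The dimension may be bounded or unbounded. \emph{With high probability} means with probability tending to one, and we pass to subsequences freely when proving such statements. The letters $C,c$ denote positive absolute constants. Parameters $\alpha,\eps,\eta$ are fixed, and $L$ is assumed large in terms of them. Norms are Euclidean, and the measure on a sphere is normalized.

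Almost surely any $d$ of the $g^{(i)}$ are linearly independent. Consequently, if $\ell$ hyperplanes have a common point in a cell, then they cut out a face of codimension $\ell$. In particular, a hyperplane supports a facet of a cell exactly when it meets the cell.

Let $\gamma\sim N(0,1)$, $c_0=\sqrt{2/\pi}$ and $G(u)=\P(|\gamma|\le u)=\erf(u/\sqrt2)$. The function $G$ is concave on $[0,\infty)$, and $c_0(u-u^3/6)\le G(u)\le c_0u$. For $y\ge0$ define
\[
s(y)=\sqrt{1-e^{-2y/(d-2)}},\qquad \lambda(y)=-\log(1-s(y))=\frac{2y}{d-2}+\log(1+s(y)).
\]
Both functions are increasing and concave, and vanish at $0$. By Lemma \ref{lem:cap} in the Appendix, a cap $\{\xi\in S^{m-1}:\xi_1\ge s(y)\}$ has measure roughly $e^{-y}$. We abbreviate
\begin{equation}\label{eq:F}
s=s(\log L),\qquad\lambda=\lambda(\log L),\qquad F=\frac{mL}{\lambda},\qquad\theta=\frac{F}{c_0M}.
\end{equation}
We have $c/\sqrt d\le s\le\lambda\le3\log L$ and $1-s\ge L^{-2}/2$. Hence $d=o(F)$ and $F\le Cd^{3/2}L$. Moreover, $\lambda\to0$ if and only if $\log L=o(d)$, and in that case
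\begin{equation}\label{eq:small}
\lambda\sim s\sim\sqrt{2\log L/d}.
\end{equation}

Given $x\in S^{d-1}$, we identify $x^\perp$ with $\R^m$, let $\Pi_x$ be the orthogonal projection onto it, and write
\[
t_i=|\ip{g^{(i)}}{x}|,\qquad v_i=-\sign(\ip{g^{(i)}}{x})\,\Pi_xg^{(i)}.
\]
For $z\in x^\perp$, the point $x+z$ is on the same closed side of the $i$th hyperplane as $x$ if and only if $\ip{v_i}{z}\le t_i$. Equality means that it is on the hyperplane. If $x$ is independent of $g^{(i)}$, then $(t_i,v_i)$ is a \emph{standard pair}: a copy of $(t,v)$, where $t\sim|\gamma|$ and $v\sim N(0,I_m)$ are independent.

For a compact convex set $Q\subset\R^m$ containing $0$, let $h_Q(u)=\max_{z\in Q}\ip uz$. Define its Gaussian mean width and its hitting probability by
\[
w(Q)=\E h_Q(v),\qquad U(Q)=\P(h_Q(v)\ge t)=\E\,G(h_Q(v)).
\]
By Jensen's inequality,
\begin{equation}\label{eq:Uw}
U(Q)\le G(w(Q))\le c_0w(Q).
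\end{equation}

\section{Results}
\noindent
Our main result holds for every rate of growth of $d$.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $M/d\to\infty$, and let $F$ be as in \eqref{eq:F}. Then
\[
\frac{\fmax}{M\erf\big(\sqrt\pi F/(2M)\big)}\longrightarrow1\qquad\text{in probability.}
\]
\end{theorem}

\noindent
The denominator equals $MG(\theta)$, which is asymptotic to $F$ when $F=o(M)$. In that case we can also say how many cells come close to the maximum.

\begin{theorem}\label{thm:count}
Suppose in addition that $F=o(M)$, and fix $\alpha\in(0,1)$. With high probability, the number of cells with at least $\alpha F$ facets is $(M/d)^{(1-\alpha+o(1))(d-1)}$.
\end{theorem}

The following heuristic explains the value of $F$. Consider a cell that is close to a ball and has $n$ facets, where $n$ is roughly $dL$. A linear program in $\R^m$ can accommodate about $d$ violated constraints by moving its solution slightly. So the facets may remove caps of measure about $1/L$ from the ball, but not larger ones. This means that no hyperplane may meet the concentric ball of relative radius $s$. The $n$ hyperplanes that meet the outer ball all miss the inner one with probability $(1-s)^n=e^{-\lambda n}$. There are about $e^{mL}$ places to try, which gives $n\approx mL/\lambda$. The error function appears because the density of $t$ is no longer flat once $n$ is comparable to $M$.

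For the upper bound we must show that a cell of \emph{any} shape pays the price $e^{-\lambda n}$. We enclose the cell in the cell $Q$ of a small random subsample of the hyperplanes. Inside $Q$ we place the polytope $P$ spanned by $o(L)$ points that are extreme in random directions. Lemma \ref{lem:inner} shows that $P$ is hit at least about $s$ times as often as $Q$. Lemma \ref{lem:sample} shows that only $o(dL)$ of the actual hyperplanes cut $P$, although all facets meet $Q$. Lemma \ref{lem:tail} turns this discrepancy into a tail bound. For the lower bound, Lemma \ref{lem:plant} finds a point $x$ at which the $t_i$ have a prescribed law, and Lemmas \ref{lem:gap} and \ref{lem:lower} count the facets of its cell.

We start with the standard diameter bound (see \cite{BEHW,JLBB}), in the form that we need.

\begin{lemma}\label{lem:diam}
With high probability, every cell lies in the cap of angular radius $7dL/M$ around each of its vertices.
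\end{lemma}
\begin{proof}
Every vertex is one of the two unit vectors orthogonal to $\{g^{(j)}:j\in J\}$, for some $J\subset[M]$ with $|J|=m$. Also $\binom Mm\le e^{mL+d}$. Two such vectors are independent of at least $M-2m$ hyperplanes, and each of these strictly separates them with probability equal to their angle divided by $\pi$. So the probability that some cell has two vertices at angle more than $7dL/M$ is at most
\[
4e^{2mL+2d}\exp\Big(-\frac{7dL(M-2m)}{\pi M}\Big)\to0.
\]
A cell is the spherical convex hull of its vertices, and the caps in question are convex.
\end{proof}

Put $r=8dL/M=8Le^{-L}$. An \emph{anchor} consists of a set $J\subset[M]$ of size $m$, one of the two unit vectors $x$ orthogonal to $\{g^{(j)}:j\in J\}$, and signs $\omega\in\{\pm1\}^J$. There are at most $e^{mL+2d}$ anchors. For a given anchor, let $H=[M]\setminus J$ and
\[
D=\{z\in x^\perp:\|z\|\le r,\ \omega_j\ip{g^{(j)}}{z}\ge0\text{ for }j\in J\}.
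\]
For $I\subset H$ define
\begin{equation}\label{eq:K}
K_I=\{z\in D:\ip{v_i}{z}\le t_i\text{ for }i\in I\},\qquad N=\#\{i\in H:h_{K_H}(v_i)\ge t_i\}.
\end{equation}
On the event of Lemma \ref{lem:diam}, every cell is the radial projection of $x+K_H$ for some anchor, and it has at most $m+N$ facets. Conditionally on $(g^{(j)})_{j\in J}$, the set $D$ is fixed and the $(t_i,v_i)$, $i\in H$, are independent standard pairs.

\begin{lemma}\label{lem:inner}
Let $Q\subset\R^m$ be compact and convex, with $0\in Q$ and $\|z\|\le r$ on $Q$. Let $\xi_1,\dots,\xi_k$ be independent and uniform on $S^{m-1}$. Let $z(\xi)$ maximize $\ip\xi\cdot$ over $Q$, and put $P=\conv\{0,z(\xi_1),\dots,z(\xi_k)\}$. If $kr^2\le3$, then
\[
\E\,U(P)\ge c_0\Big(1-\frac{kr^2}{3}\Big)\sigma_k\,w(Q),\qquad\text{where }\ \sigma_k=\E\Big(\max_{j\le k}\ip{e}{\xi_j}\Big)_+
\]
and $e$ is any unit vector.
\end{lemma}
\begin{proof}
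Take $e$ uniform on $S^{m-1}$ and independent of the $\xi_j$. Let $\xi_*$ be the $\xi_j$ closest to $e$, and let $\chi$ be the indicator of $\ip e{\xi_*}>0$. Since $0\in P$, we have $h_P(e)\ge\chi\ip e{z(\xi_*)}$. The law of $(e,\xi_*)$ is invariant under simultaneous orthogonal transformations. Hence $\xi_*$ is uniform and $\E[\chi e\mid\xi_*]=\sigma_k\xi_*$. It follows that $\E h_P(e)\ge\sigma_k\E h_Q(\xi_*)$. Multiplying by $\E\|v\|$ gives $\E w(P)\ge\sigma_kw(Q)$.

Now fix $P$ and let $r_P=\max_j\|z(\xi_j)\|\le r$. Then $w(P)\ge r_P\E\gamma_+=r_P/\sqrt{2\pi}$, and
\[
\E h_P(v)^3\le kr_P^3\,\E\gamma_+^3=kr_P^3\sqrt{2/\pi}\le2kr^2w(P).
\]
The inequality $G(u)\ge c_0(u-u^3/6)$ gives $U(P)\ge c_0(1-kr^2/3)w(P)$.
\end{proof}

The next lemma is a version of the sampling lemma of \cite{Cla,GW}.

\begin{lemma}\label{lem:sample}
Fix a compact convex $D\ni0$ in $\R^m$ and finitely many pairs $(t_i,v_i)_{i\in H}$ with $t_i>0$. Fix $\xi$ such that $\ip\xi\cdot$ has a unique maximizer $z_I$ on $K_I$ for every $I\subset H$. If $I$ contains each index independently with probability $\eps$, then
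\[
\E\,\#\{i\notin I:\ip{v_i}{z_I}>t_i\}\le m/\eps.
\]
\end{lemma}
\begin{proof}
Call $i\in I$ \emph{essential} for $I$ if deleting it increases the maximum. The convex set $\{z\in D:\ip\xi z>\ip\xi{z_I}\}$ and the halfspaces indexed by $I$ have no common point, while all of the halfspaces contain $0$. By Helly's theorem, at most $m$ of the halfspaces already give the same maximum. So at most $m$ indices are essential.

If $i\notin I$ and $\ip{v_i}{z_I}>t_i$, then $i$ is essential for $I\cup\{i\}$, by uniqueness of $z_I$. The set $I$ is $(1-\eps)/\eps$ times as likely as $I\cup\{i\}$. Summing over $I$ and $i$ gives the bound $m(1-\eps)/\eps$.
\end{proof}

\begin{lemma}\label{lem:tail}
Fix $\eps\in(0,1/30)$ and let $L$ be large in terms of $\eps$. Let $D\subset\R^m$ be compact and convex, with $0\in D$ and $\|z\|\le r$ on $D$. Let $(t_i,v_i)_{i\in H}$ be finitely many independent standard pairs, and define $K_H$ and $N$ by \eqref{eq:K}. Then for all $n,u\ge0$,
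\begin{align}
\P(N\ge n)&\le\exp\big(\eps mL-(1-4\eps)\lambda n\big),\label{eq:tailN}\\
\P(w(K_H)\ge u)&\le\exp\big(\eps mL-(1-4\eps)c_0s|H|u\big).\label{eq:tailw}
\end{align}
\end{lemma}
\begin{proof}
Set $k=\lceil L^{1-\eps}\rceil$, $\mu=4\log L$ and $s_1=s((1-2\eps)\log L)$. Also set $s_*=(1-L^{-3})s_1$ and $\lambda_*=-\log(1-s_*)$. By Lemma \ref{lem:cap},
\[
\sigma_k\ge s_1\Big(1-\exp\big(-cL^{\eps}/\sqrt{\log L}\big)\Big)\ge s_1(1-L^{-4}).
\]
Since $kr^2\le L^{-4}$, it follows that
\begin{equation}\label{eq:sstar}
(1-e^{-\mu})(1-kr^2/3)\sigma_k\ge s_*.
\end{equation}
From $1-s_1\ge L^{-2}/2$ we get $1-s_*\le(1-s_1)(1+2s_1/L)$. Therefore $\lambda_*\ge(1-2/L)\lambda((1-2\eps)\log L)$. By concavity of $s(\cdot)$ and $\lambda(\cdot)$,
\begin{equation}\label{eq:star}
s_*\ge(1-3\eps)s,\qquad\lambda_*\ge(1-3\eps)\lambda.
\end{equation}

We introduce auxiliary randomness, independent of the pairs. Let $I\subset H$ contain each index independently with probability $\eps$, and let $\xi_1,\dots,\xi_k$ be independent and uniform on $S^{m-1}$. Put $Q=K_I$, and let $P\subset Q$ be as in Lemma \ref{lem:inner}. Ties between maximizers are broken lexicographically; for given pairs they occur only for a null set of directions. Define
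\[
X=\#\{i\in H\setminus I:h_Q(v_i)\ge t_i\},\qquad Y=\#\{i\in H\setminus I:h_P(v_i)>t_i\}.
\]
For $\zeta\ge0$ let
\[
\Delta=(e^\zeta-1)U(Q)-e^\zeta(1-e^{-\mu})U(P),\qquad W=\zeta X-\mu Y-|H\setminus I|\,\Delta.
\]

First condition on $I$, on the $\xi_j$, and on the pairs indexed by $I$. This fixes $P$ and $Q$. Independently, each remaining pair contributes $(1,1)$ to $(X,Y)$ with probability $U(P)$, contributes $(1,0)$ with probability $U(Q)-U(P)$, and otherwise contributes nothing. The conditional mean of $e^{\zeta X-\mu Y}$ is therefore $(1+\Delta)^{|H\setminus I|}$, and so $\E e^W\le1$. Let $\E'$ denote the average over $I$ and the $\xi_j$ only. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\exp(\E'W)\le1.
\end{equation}

Now fix all the pairs. Since $K_H\subset Q$, we have $\E'X\ge(1-\eps)N$. An index counted by $Y$ is violated by one of the $k$ maximizers, so Lemma \ref{lem:sample} gives $\mu\E'Y\le\mu km/\eps\le\eps mL$. For fixed $I$, Lemma \ref{lem:inner}, \eqref{eq:Uw} and \eqref{eq:sstar} bound the average of $\Delta$ over the $\xi_j$ by
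\[
c_0w(Q)\big(e^\zeta-1-e^\zeta s_*\big).
\]
For $\zeta=\lambda_*$ this bound is zero, and hence $\E'W\ge(1-\eps)\lambda_*N-\eps mL$. For $\zeta=0$ it is at most $-c_0s_*w(K_H)$, and hence $\E'W\ge(1-\eps)|H|c_0s_*w(K_H)-\eps mL$. Both claims follow from \eqref{eq:star}, \eqref{eq:jensen} and Markov's inequality.
\end{proof}

For each anchor, partition $H$ in a fixed way into $\lceil1/\eps\rceil$ \emph{blocks} whose sizes differ by at most one. Each block $B$ satisfies $|B|\ge\eps M/2$ and $|H\setminus B|\ge(1-2\eps)M$.

\begin{corollary}\label{cor:width}
Suppose that $\lambda\to0$ and $\eps\in(0,1/30)$. With high probability, $w(K_{H\setminus B})\le(1+12\eps)\theta$ for every anchor and every block $B$.
\end{corollary}
\begin{proof}
By \eqref{eq:small}, $c_0sM\theta\sim mL$. Also $(1-4\eps)(1-2\eps)(1+12\eps)\ge1+3\eps$. Applying \eqref{eq:tailw} to $H\setminus B$ bounds the failure probability for one anchor and one block by $\exp(-(1+2\eps-o(1))mL)$. A union bound finishes the proof.
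\end{proof}

We turn to the lower bound. Let $p_x(g)$ be a probability density with respect to $N(0,I_d)$, given by a fixed function of $|\ip gx|$ and $\|\Pi_xg\|$. Let $\P_x$ be the law under which the $g^{(i)}$ are independent with density $p_x$, and put $\Lambda_x=\prod_ip_x(g^{(i)})$. General position holds $\P_x$-almost surely.

\begin{lemma}\label{lem:plant}
Fix $\alpha\in(0,1)$ and put $\beta=(1+\alpha)/2$. Suppose that, for some $\kappa\to0$,
\begin{equation}\label{eq:corr}
\E\,p_x(g)p_y(g)\le1+\frac{\kappa(1+d\ip xy^2)}{M}\qquad\text{whenever }\ \sqrt{1-\ip xy^2}\ge e^{-\beta L}.
\end{equation}
Let $A_x$ be a measurable property of $(x,g^{(1)},\dots,g^{(M)})$, invariant under simultaneous rotations, such that $\P_x(A_x\text{ and }\Lambda_x\le e^{\alpha mL})\to1$. Then, with high probability under the original law, the set of $x$ satisfying $A_x$ has measure at least $\frac12e^{-\alpha mL}$.
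\end{lemma}
\begin{proof}
Let $Z_x$ equal $\Lambda_x$ if $A_x$ holds and $\Lambda_x\le e^{\alpha mL}$, and let it equal $0$ otherwise. Put $Z=\int Z_x\,dx$, so that $\E Z\to1$. We always have $\E Z_xZ_y\le e^{\alpha mL}$. By Lemma \ref{lem:cap}, the pairs $(x,y)$ not covered by \eqref{eq:corr} have measure at most $Ce^{-\beta mL}$. For the other pairs,
\[
\E Z_xZ_y\le\E\Lambda_x\Lambda_y\le\exp\big(\kappa(1+d\ip xy^2)\big).
\]
For uniform $y$, the even moments of $\sqrt d\ip xy$ are at most those of $\gamma$. Hence
\[
\E Z^2\le Ce^{(\alpha-\beta)mL}+e^\kappa(1-2\kappa)^{-1/2}\to1.
\]
By Chebyshev's inequality, $Z\ge1/2$ with high probability. Since $Z_x\le e^{\alpha mL}$, the claim follows.
\end{proof}

In high dimensions it is enough to remove the hyperplanes that pass close to $x$. The upper cutoff $b$ in the next lemma will be needed in Section \ref{sec:neigh}.

\begin{lemma}\label{lem:gap}
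Suppose that $\log L\le\sqrt d$. Fix $\alpha\in(0,1)$ and $\eta\in(0,1/10)$, and put
\[
a=\frac{(1-\eta)\alpha mL}{c_0M},\qquad\theta'=(1-4\eta)\alpha\theta.
\]
Let $b\in(a,\infty]$ satisfy $M(1-G(b))=o(d)$, and let $p_x$ be proportional to the indicator of $a\le|\ip gx|\le b$.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:corr} holds, and $\Lambda_x\le e^{\alpha mL}$.
\item[(ii)] With $\P_x$-probability $1-o(1)$, the vector $(t_i)$ has the following property. For every nonempty $S\subset[M]$ with $|S|\le\eta^2d/16$ and $\sum_{i\in S}t_i^2\le\theta'^2$, the conditional probability given $(t_i)$ that the hyperplanes in $S$ have a common point in the cell of $x$ is at least $1-Ce^{-c\eta^2d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\bar p=G(a)+1-G(b)$. Then $\bar p\to0$ and $M\bar p\le(1-\eta)\alpha mL+o(d)$. Hence $\Lambda_x\le(1-\bar p)^{-M}\le e^{\alpha mL}$.

For an even bounded function $\phi$, let $\psi_\phi(\rho)$ be the covariance of $\phi(\gamma_1)$ and $\phi(\gamma_2)$, where $\gamma_1,\gamma_2$ are standard Gaussians with correlation $\rho$. The Hermite expansion gives $\psi_\phi(\rho)=\sum_{j\ge1}\hat\phi(2j)^2\rho^{2j}$. Let $\phi_1$ and $\phi_2$ be the indicators of $|u|<a$ and $|u|>b$. Then $\psi_{\phi_1+\phi_2}\le2\psi_{\phi_1}+2\psi_{\phi_2}$ and $\psi_{\phi_2}(\rho)\le\rho^2(1-G(b))$.

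Bounding the bivariate Gaussian density gives $\psi_{\phi_1}(\rho)\le a^2/\sqrt{1-\rho^2}$. For $|\rho|\le1/2$ the power series also gives $\psi_{\phi_1}(\rho)\le4\rho^2\psi_{\phi_1}(1/2)$. Together these imply $\psi_{\phi_1}(\rho)\le5\rho^2a^2/\sqrt{1-\rho^2}$ for all $|\rho|<1$. Thus, for $\rho=\ip xy$ in the range of \eqref{eq:corr},
\[
M\big(\E p_xp_y-1\big)=\frac{M\psi_{\phi_1+\phi_2}(\rho)}{(1-\bar p)^2}\le C\rho^2\big(dL^2e^{-(1-\beta)L}+M(1-G(b))\big)=o(d)\rho^2.
\]

(ii) Under $\P_x$, the $v_i$ are independent standard Gaussian vectors, independent of $(t_i)$. Put $R=a/\sqrt{2(1+\eta)\log L}$. By \eqref{eq:small}, $R\sqrt d\sim(1-\eta)(1+\eta)^{-1/2}\alpha\theta$, so that $\theta'\le(1-2\eta)R\sqrt d$. Let $V=\sum_j\E_\gamma(R\gamma-t_j)_+^2$. The density of $t_j$ is at most $2c_0$ and vanishes below $a$. Therefore
\[
\E_xV\le2c_0M\int_a^\infty\E(R\gamma-u)_+^2\,du\le CMR^3e^{-a^2/(2R^2)}\le CR^2dL^{-\eta}.
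\]
So $V\le\eta R^2d/64$ with probability $1-o(1)$. Fix such a vector $(t_i)$ and an admissible set $S$.

The smallest singular value of the matrix with rows $v_i$, $i\in S$, is at least $\sqrt m-\sqrt{|S|}-u$ with probability at least $1-e^{-u^2/2}$ \cite[Theorem II.13]{DS}. Taking $u=\eta\sqrt d/4$ shows that it is at least $(1-\eta)\sqrt d$ with probability at least $1-e^{-c\eta^2d}$. Condition on such $(v_i)_{i\in S}$. The least-norm solution $z_0$ of the equations $\ip{v_i}{z}=t_i$, $i\in S$, then satisfies $\|z_0\|\le(1-\eta)R$. Hence $R':=\sqrt{R^2-\|z_0\|^2}\ge\sqrt\eta R$.

Let $E\subset\R^m$ be the orthogonal complement of these $v_i$. It suffices to find $z'\in E$ with
\[
\ip{v_j}{z'}\le u_j:=t_j-\ip{v_j}{z_0}\qquad\text{for all }j\notin S,
\]
since then $x+z_0+z'$ projects to the required point. As $z_0\perp E$, the projections of these $v_j$ onto $E$ are independent of $(u_j)$. Apply Lemma \ref{lem:gordon} with radius $R'$. The variables $R'\gamma_j-u_j$ that occur there are independent and distributed as $R\gamma_j-t_j$. So the failure probability is at most
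\[
2\,\P\Big(\big\|\big((R\gamma_j-t_j)_+\big)_{j\notin S}\big\|\ge R'\|\gamma'\|\Big),\qquad\gamma'\sim N(0,I_{m-|S|}).
\]
The norm on the left is an $R$-Lipschitz function of $(\gamma_j)$ with mean at most $\sqrt V\le R\sqrt{\eta d}/8$. By Gaussian concentration, it is less than $R\sqrt{\eta d}/2$ with probability at least $1-e^{-c\eta d}$. Also $\|\gamma'\|\ge\sqrt d/2$ with probability at least $1-e^{-cd}$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $\alpha\in(0,1)$ and $\eta\in(0,1/10)$. With high probability, the cells with at least $(1-5\eta)MG(\alpha\theta)$ facets have total measure at least $\frac12e^{-\alpha mL}$.
\end{lemma}
\begin{proof}
Let $A_x$ be the property that the cell of $x$ has this many facets. We check the hypotheses of Lemma \ref{lem:plant} in two cases.

\emph{Case 1: $\log L\le\sqrt d$.} Use Lemma \ref{lem:gap} with $b=\infty$. We have $a\to0$ and $a/\theta'\to0$, so $G(a)=o(G(\theta'))$. Under $\P_x$, the number of indices with $t_i\le\theta'$ is therefore binomial with mean $(1+o(1))MG(\theta')$. This mean tends to infinity and is $O(F)$, and $F\le Cd^{3/2}e^{\sqrt d}=e^{o(d)}$. Apply part (ii) of the lemma to singletons and take a union bound. With $\P_x$-probability $1-o(1)$, all of these indices support facets. By concavity, $G(\theta')\ge(1-4\eta)G(\alpha\theta)$, so $A_x$ holds.

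\emph{Case 2: $\log L>\sqrt d$.} Now $F\le CL\log^3L$ and $e^L\le M\le e^L\log^2L$. Write $\tau_i=t_i/\|v_i\|$ and $e_i=v_i/\|v_i\|$, so that the $i$th constraint reads $\ip{e_i}{z}\le\tau_i$. The variable $\tau=t/\|v\|$ has density proportional to $(1+\tau^2)^{-d/2}$ on $[0,\infty)$.

Put $n=(1-2\eta)\alpha F$, and define $\Theta$ by $\P(\tau\le\Theta)=n/M$. Since $\P(\tau\le u)\ge G(u)/2$, we have $\Theta\le L^2e^{-L}$. With $s_2=s((1+\eta)\log L)$, let
\[
p_x=\begin{cases}0,&\tau<s_2\Theta,\\ q,&s_2\Theta\le\tau\le\Theta,\\ 1,&\tau>\Theta,\end{cases}
\qquad q=\frac{\P(\tau\le\Theta)}{\P(s_2\Theta\le\tau\le\Theta)}\le\frac{(1+\Theta^2)^{d/2}}{1-s_2}.
\]
By concavity of $\lambda(\cdot)$, we have $\log q\le(1+\eta+o(1))\lambda$. In particular $1\le q\le L^4$.

We have $|p_x-1|\le q$, and $p_x-1$ vanishes unless $|\ip gx|\le\Theta\|g\|$. Split according to whether $\|g\|>L$. In the range of \eqref{eq:corr} this gives
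\[
M\big(\E p_xp_y-1\big)=M\,\E(p_x-1)(p_y-1)\le Mq^2\big(e^{-L^2/4}+L^2\Theta^2e^{\beta L}\big)\to0.
\]
So \eqref{eq:corr} holds. Under $\P_x$, the set $T=\{i:\tau_i\le\Theta\}$ has binomial size with mean $n\to\infty$. Thus, with probability $1-o(1)$, we have $|T|=(1+o(1))n$ and $\Lambda_x=q^{|T|}\le e^{\alpha mL}$.

Given the $\tau_i$, the directions $e_i$ are independent and uniform. For $i\in T$, the point $z=\tau_ie_i$ lies on the $i$th hyperplane. It satisfies every constraint $j\notin T$. It satisfies a constraint $j\in T\setminus\{i\}$ whenever $\ip{e_i}{e_j}\le s_2$. By Lemma \ref{lem:cap}, the index $i$ fails to support a facet with conditional probability at most $C|T|L^{-1-\eta}=o(1)$. By Markov's inequality, the cell of $x$ has at least $(1-o(1))n$ facets with probability $1-o(1)$. Since $MG(\alpha\theta)\le\alpha F$, the property $A_x$ holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
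Lemma \ref{lem:lower} gives $\fmax\ge(1-5\eta)\alpha MG(\theta)$ with high probability. Taking $\alpha$ close to $1$ and $\eta$ small proves the lower bound.

For the upper bound we may assume that $\theta$ has a limit in $[0,\infty]$. If the limit is infinite, then $\fmax\le M\sim MG(\theta)$. In the other cases we use the description of cells by anchors, which is valid on the event of Lemma \ref{lem:diam}.

Suppose that $\theta\to0$, so that $MG(\theta)\sim F$. Fix $\alpha>0$. By \eqref{eq:tailN} and $\lambda=o(L)$,
\begin{equation}\label{eq:first}
\E\,\#\{\text{anchors with }m+N\ge\alpha F\}\le\exp\Big(\big(1-(1-4\eps)\alpha+2\eps\big)mL\Big).
\end{equation}
For $\alpha>1$ and small $\eps$, the right side tends to zero.

Suppose finally that $\theta$ has a positive finite limit. Then $\lambda=mL/(c_0M\theta)\to0$, and Corollary \ref{cor:width} applies. Fix an anchor and a block $B$. Condition on all hyperplanes outside $B$, and assume that $w(K_{H\setminus B})\le(1+12\eps)\theta$. An index $i\in B$ counted by $N$ must satisfy $h_{K_{H\setminus B}}(v_i)\ge t_i$. These events are conditionally independent, and by \eqref{eq:Uw} each has probability at most $(1+12\eps)G(\theta)$. By Hoeffding's inequality, more than $|B|((1+12\eps)G(\theta)+\eps)$ of them occur with probability at most $e^{-\eps^3M}$. Since $mL=o(M)$, we may take a union bound over anchors and blocks. Summing over the blocks gives, with high probability,
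\[
\fmax\le m+M\big((1+12\eps)G(\theta)+\eps\big).
\]
As $G(\theta)$ is bounded away from zero and $\eps$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
On the event of Lemma \ref{lem:diam}, distinct cells have distinct anchors. So the upper bound follows from \eqref{eq:first} and Markov's inequality, since $\eps$ is arbitrary.

For the lower bound, take $\alpha'\in(\alpha,1)$ and $\eta$ with $(1-5\eta)\alpha'>\alpha$. We have $MG(\alpha'\theta)\sim\alpha'F$. By Lemma \ref{lem:lower}, the cells with at least $\alpha F$ facets have total measure at least $\frac12e^{-\alpha'mL}$ with high probability. By Lemmas \ref{lem:diam} and \ref{lem:cap}, each cell has measure at most $C(7Le^{-L})^m=e^{-(1-o(1))mL}$. Hence there are at least $e^{(1-\alpha'-o(1))mL}$ such cells. Now let $\alpha'$ decrease to $\alpha$.
\end{proof}

\section{Complete and Neighborly Cells}\label{sec:neigh}
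\noindent
When $\theta\to\infty$, Theorem \ref{thm:main} produces a cell that misses only $o(M)$ hyperplanes. The same lemmas tell us when it can miss none. Call a cell \emph{$\ell$-complete} if every $\ell$ of the $M$ hyperplanes have a common point in it. If $\omega\in\{\pm1\}^M$ is the sign vector of the cell, this says that the cone generated by the vectors $\omega_ig^{(i)}$ is $\ell$-neighborly: any $\ell$ of them span a face. A $1$-complete cell is one with $M$ facets. Let $\nu$ be the largest $\ell$ for which an $\ell$-complete cell exists, with $\nu=0$ if there is none.

\begin{theorem}\label{thm:neigh}
Let $d\ge3$ and $M/d\to\infty$, and put
\[
\Gamma=\frac\pi8\cdot\frac{d^3}{M^2}\cdot\frac{L}{\log L}.
\]
For every $\delta\in(0,1)$, with high probability,
\[
\lfloor(1-\delta)\Gamma\rfloor\le\nu\le(1+\delta)\Gamma.
\]
\end{theorem}
\begin{proof}
We have $\Gamma\le dLe^{-2L}=o(d)$. If $\log L=o(d)$, then \eqref{eq:small} gives
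\begin{equation}\label{eq:Gamma}
\theta^2\sim2L\Gamma.
\end{equation}

\emph{Lower bound.} We may assume that $\ell=\lfloor(1-\delta)\Gamma\rfloor\ge1$. This forces $d\ge e^L$, so Lemma \ref{lem:gap} and \eqref{eq:Gamma} apply. Take $b=\sqrt{2(1+\eta)L}$, for which $M(1-G(b))\le de^{-\eta L}=o(d)$. If $\alpha$ is close to $1$ and $\eta$ is small in terms of $\delta$, then \eqref{eq:Gamma} gives $\ell b^2\le\theta'^2$. Under $\P_x$, every set of $\ell$ indices is then admissible in Lemma \ref{lem:gap}(ii). The number of these sets satisfies
\[
\log\binom M\ell\le\ell\log\frac{eM}{\ell}\le dLe^{-2L}(3L+1)=o(d).
\]
By a union bound, the cell of $x$ is $\ell$-complete with $\P_x$-probability $1-o(1)$. Lemma \ref{lem:plant} gives $\nu\ge\ell$ with high probability.

\emph{Upper bound.} If $\theta$ is bounded, then Theorem \ref{thm:main} gives $\fmax<M$ with high probability, and so $\nu=0$. We may therefore assume that $\theta\to\infty$. Then $\lambda\to0$, so Corollary \ref{cor:width} and \eqref{eq:Gamma} apply. Put $\ell=\lfloor(1+\delta)\Gamma\rfloor+1\le d$ and $b=\sqrt{2(1-\eps)L}$. If $\eps$ is small in terms of $\delta$, then
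\[
(1+12\eps)\theta\le(1-\eps)\sqrt\ell\,b.
\]

Fix an anchor and one block $B$. Condition on the hyperplanes outside $B$, write $Q=K_{H\setminus B}$, and assume that $w(Q)\le(1+12\eps)\theta$. The number of $i\in B$ with $t_i\ge b$ is binomial with mean at least $c\eps de^{\eps L}/\sqrt L\ge2dL^2$. So it is at least $dL^2$, except with probability $e^{-dL^2/4}$. Using only the values $t_i$, choose at least $dL^2/(2\ell)$ disjoint sets $S$ of $\ell$ such indices.

Suppose that the hyperplanes in $S$ have a common point $z\in K_H\subset Q$. Summing the equations $\ip{v_i}{z}=t_i$ gives
\begin{equation}\label{eq:tuple}
h_Q\Big(\ell^{-1/2}\sum_{i\in S}v_i\Big)\ge\sqrt\ell\,b.
\end{equation}
The arguments of $h_Q$ for the different sets $S$ are independent standard Gaussian vectors. The function $h_Q$ is $r$-Lipschitz, with mean at most $(1-\eps)\sqrt\ell\,b$. By Gaussian concentration, \eqref{eq:tuple} has probability at most $\exp(-\eps^2\ell b^2/(2r^2))\le e^{-\ell}$. So it holds for all chosen sets with probability at most $e^{-dL^2/2}$.

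There are only $e^{mL+2d}$ anchors. Together with Lemma \ref{lem:diam} and Corollary \ref{cor:width}, a union bound shows that with high probability no cell is $\ell$-complete.
\end{proof}

The case $\ell=1$ is McMullen's problem for random points. In the next statement we do not assume that $M/d\to\infty$.

\begin{corollary}\label{cor:mcmullen}
Let $d\to\infty$ and $M>d$, fix $\delta\in(0,1)$, and put
\[
M_*=\frac{\sqrt\pi}{4}\,d^{3/2}\sqrt{\frac{\log d}{\log\log d}}.
\]
If $M\le(1-\delta)M_*$, then with high probability some cell has $M$ facets. If $M\ge(1+\delta)M_*$, then with high probability no cell does. Equivalently, $M_*$ is the sharp threshold for $M$ uniformly random points of projective $(d-1)$-space to be projectively equivalent to the vertex set of a convex polytope.
\end{corollary}
\begin{proof}
The existence of a $1$-complete cell is preserved when hyperplanes are deleted. So it suffices to take $M=\lfloor(1\pm\delta)M_*\rfloor$. Then $L\sim\frac12\log d$ and $\Gamma\to(1\pm\delta)^{-2}$. Apply Theorem \ref{thm:neigh} with a sufficiently small parameter in place of $\delta$.
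\end{proof}

\begin{remark}
The encoder proposed in \cite{LMS} stores the indices and signs of a few of the $M$ one-bit measurements of $x$. Theorem \ref{thm:main} gives the worst-case number that must be stored if the decoder is to recover the cell of $x$ exactly. If $M=d^\kappa$ with $\kappa>3/2$ fixed and $d\to\infty$, this number is asymptotic to
\[
(\kappa-1)\,d^{3/2}\log d/\sqrt{2\log\log d}.
\]
Below the threshold $M_*$, there is a signal for which discarding any single measurement enlarges its cell. The nearly linear count in \cite{LMS} therefore depends on allowing the cell to grow.
\end{remark}

\section{Appendix}

\begin{lemma}\label{lem:cap}
Let $n\ge2$, let $\xi$ be uniform on $S^{n-1}$, and put $u_y=\sqrt{1-e^{-2y/(n-1)}}$. For every $y\ge1$,
\[
c\,e^{-y}/\sqrt y\le\P(\xi_1\ge u_y)\le Ce^{-y}.
\]
\end{lemma}
\begin{proof}
The density of $\xi_1$ is $c_n(1-u^2)^{(n-3)/2}$, where $c\sqrt n\le c_n\le C\sqrt n$. For $y<y'\le\infty$,
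\[
\int_{u_y}^{u_{y'}}u(1-u^2)^{(n-3)/2}\,du=\frac{e^{-y}-e^{-y'}}{n-1}.
\]
For the upper bound, take $y'=\infty$ and use $u\ge u_1\ge c/\sqrt n$. For the lower bound, take $y'=y+1$ and use $u\le u_{y+1}\le\sqrt{2(y+1)/(n-1)}$.
\end{proof}

\begin{lemma}\label{lem:gordon}
Let $A$ be an $n\times n'$ matrix with independent standard Gaussian entries, let $u\in\R^n$, and let $R>0$. Let $\gamma\in\R^n$ and $\gamma'\in\R^{n'}$ be independent standard Gaussian vectors. Then
\[
\P(\text{no $z$ satisfies }Az\le u)\le2\,\P\big(\|(R\gamma-u)_+\|\ge R\|\gamma'\|\big).
\]
\end{lemma}
\begin{proof}
We use Gordon's inequality \cite{Gor} in the form of \cite[Theorem 3(i)]{TOH}. It states that for compact sets $\mathcal Y\subset\R^n$ and $\mathcal Z\subset\R^{n'}$ and a continuous function $\psi$,
\begin{align*}
&\P\Big(\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\big[\ip y{Az}+\psi(y,z)\big]<0\Big)\\
&\qquad\le2\,\P\Big(\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\big[\|z\|\ip\gamma y+\|y\|\ip{\gamma'}z+\psi(y,z)\big]\le0\Big).
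\end{align*}
Take $\mathcal Y=\{y\in S^{n-1}:y\ge0\}$, $\mathcal Z=RS^{n'-1}$ and $\psi(y,z)=\ip yu$. If $Az\le u$ has no solution, Farkas' lemma gives $y\in\mathcal Y$ with $A^{\mathsf T}y=0$ and $\ip yu<0$. So the event on the left occurs. The min-max on the right equals
\[
R\|\gamma'\|+\min_{y\in\mathcal Y}\ip y{R\gamma+u}\ge R\|\gamma'\|-\|(-R\gamma-u)_+\|.
\]
Replacing $\gamma$ by $-\gamma$ completes the proof.
\end{proof}

\end{document}
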